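\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{The Limits of Non-Discriminatory Personalized Pricing with Many Protected Characteristics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strack and Yang show that a monopolist who must offer the same price distribution to two protected groups still extracts more than half of the gains from trade. We determine how far this guarantee extends. Consumers have $m$ binary protected characteristics, and prices must be independent of any $t$ of them. Any $s$ characteristics are distributed as independent fair coins, up to a small positive tolerance. For fixed $t$ and growing $m$, the seller's worst-case share of the gains from trade is asymptotic to $t!/m^t$ if $s<2t$, and is of order $1/\log m$ if $2t\le s<4t$. If $s\ge 4t$, it is of order $1/t$, uniformly in $m$. The same rates hold for total welfare. The threshold $4t$ also applies to each differentiable demand curve with finite gains from trade. Below it, the constraint can remove almost all of the gain from personalization when $m$ is large. At or above it, this gain is bounded away from zero.
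\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Motivation} How much does a ban on disparate impact restrain a seller who knows what each consumer is willing to pay? \citet{SY25} find that it restrains her rather little. In their model there is one binary protected characteristic, the two groups' values are ordered by likelihood ratio, and both groups must face the same distribution of prices. Their Proposition~3 guarantees the seller more than half of the gains from trade. In their exponential example she keeps at least $95\%$, against less than $40\%$ from a uniform price.

The law, however, protects many characteristics at once. The U.S. Equal Credit Opportunity Act lists race, color, religion, national origin, sex, marital status and age, among others. A regulator may compare prices along each characteristic separately, or may also examine intersections, such as older women \citep{C89}. Each comparison adds a constraint, and the constraints interact through the joint distribution of the characteristics. This paper asks when a constant profit guarantee survives, and how fast it deteriorates when it does not.

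\paragraph{Results} There are $m$ binary characteristics, and the regulator audits every intersection of at most $t$ of them. With no assumption on the population, the seller's guaranteed share of the gains from trade is exactly $1/\sum_{j\le t}\binom mj$ (Proposition~\ref{prop:dim}). For $m=t=1$ this is one half, so the constant of \citet{SY25} cannot be raised.

One might expect a constant guarantee to return once the audited groups are large and the characteristics are uncorrelated. Our main result shows that this is false, and identifies what is needed. Suppose that any $s$ characteristics are distributed as independent fair coins, up to a sufficiently small positive tolerance. For fixed $t$ and large $m$, Theorem~\ref{thm:main} gives three regimes:
\begin{center}
\begin{tabular}{l|ccc}
Order of independence & $s<2t$ & $2t\le s<4t$ & $s\ge 4t$\\ \hline
Guaranteed share & $(1+o(1))\,t!/m^t$ & $\Theta(1/\log m)$ & $\Theta(1/t)$
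\end{tabular}
\end{center}
The constants in the last column depend on neither $m$ nor $t$. Independence of order below $2t$ thus does not even improve the leading term of the guarantee, while independence of order $4t$ makes the number of characteristics irrelevant up to a constant factor. For separate audits ($t=1$), the share is asymptotic to $1/m$ with balanced characteristics and to $1/\ln m$ with pairwise or three-wise independent ones. It is bounded below by a constant with four-wise independent ones. Both thresholds persist at zero tolerance, although in the first regime we then locate the share only between the orders $m^{-t}$ and $m^{-1}$.

In our examples, nearly all of the surplus that the seller fails to extract is lost to society, so the same table describes total welfare (Corollary~\ref{cor:welfare}). These examples use widely dispersed values. Theorem~\ref{thm:demand} shows that the threshold $4t$ does not depend on this feature. Fix any aggregate demand curve with finite gains from trade. With enough characteristics, there is an exactly $(4t-1)$-wise independent population in which a fully informed seller earns almost nothing beyond the uniform pricing profit. If demand is differentiable at a monopoly price, this cannot happen in $4t$-wise independent populations.

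The lower bounds work through a spillover. An audit protects not only the groups that it names, but also any class of consumers whose indicator is close to a linear combination of those groups' indicators. A few consumers with unusual profiles can conceal such a relation from every correlation of order below $4t$. The upper bounds rest on one inequality, valid in every population: the ratio of the gains from trade to profit is at most $7$ plus the logarithm of the largest kurtosis of such a linear combination (Proposition~\ref{prop:kurt}).

\paragraph{Related Literature} The closest work is \citet{SY25}, from which we take the model, the question of a profit guarantee, and the use of duality.\footnote{References to its numbered results and sections are to the arXiv version.} Its constraint makes the price a privacy-preserving signal in the sense of \citet{SY24} and \citet{HST22}. Here the price must be independent of many overlapping sets of characteristics, but not of their union, so the reduction to matching pairs of consumers does not apply. \citet{KM26} study a different family of separate independence constraints, in which a signal must be independent of each of several buyers' valuations. \citet{BBM15} characterize the welfare outcomes of unconstrained segmentation, and \citet{EGH21} bound the gain from unconstrained personalization.

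In machine learning, \citet{KNRW18}, \citet{YCK20} and \citet{ML22} study the gap between fairness for separate attributes and fairness for their intersections. In auction theory, \citet{GW24} study robustness to limited independence of bidders' values. We know of no earlier result that ties the profit from non-discriminatory pricing to the order of independence of the protected characteristics.

Several of our tools are standard. The comparison of first, second and fourth moments is the method of \citet{B97}, who also showed that three-wise independence does not suffice for it. Low-degree polynomials serve as dual certificates for limited independence in \citet{B09}, and \citet{BGP12} construct such distributions by matching the moments of a sum. We also use the inequality of \citet{B70}, the small sample spaces of \citet{ABI86}, equal-revenue value distributions, and the familiar device of splitting a sign into random factors.

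Section~\ref{sec:model} sets up the model. Section~\ref{sec:profit} states the profit guarantees, and Section~\ref{sec:welfare} turns to welfare. Section~\ref{sec:ext} contains extensions, Section~\ref{sec:sketch} outlines the arguments, and Section~\ref{sec:con} concludes. Complete proofs are in the Appendix.

\section{Model}\label{sec:model}

\paragraph{Consumer Types} A monopolist with zero cost faces a unit mass of consumers with unit demand. A consumer has a value $v\ge0$, a profile $\theta=(\theta_1,\dots,\theta_m)$ of protected characteristics, and an independent uniform index $r\in[0,1]$ that the seller can use to randomize. Characteristics take values in $\{-1,1\}$ unless stated otherwise. A \emph{market} is a joint distribution of $(v,\theta)$ whose gains from trade $W:=\EE[v]$ are positive and finite. Values may depend on the profile in any way.

\paragraph{Pricing Rules} A pricing rule is a measurable function $p=p(v,\theta,r)\ge0$. Its profit and total surplus are
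\[
\Pi(p):=\EE[p\,\one\{v\ge p\}]\qquad\text{and}\qquad TS(p):=\EE[v\,\one\{v\ge p\}]\,.
\]
A uniform price $z$ earns $R(z):=z\,\PP[v\ge z]$. This function is upper semicontinuous and vanishes at infinity, so it attains a maximum $R^\star>0$. We call its maximizers \emph{monopoly prices}.

\begin{definition}
Let $1\le t\le m$. A pricing rule $p$ is \emph{$t$-non-discriminatory} if it is independent of $(\theta_i)_{i\in I}$ for every set $I$ of at most $t$ characteristics. We write $\Pi^\star_t$ for the supremum of $\Pi(p)$ over these rules.
\end{definition}

The case $m=t=1$ is the constraint of \citet{SY25}. Uniform prices are always allowed, so $R^\star\le\Pi_t^\star\le W$.

Let $\cH_t$ be the linear span of the functions of $\theta$ that depend on at most $t$ characteristics. We call its elements \emph{audited scores}. A rule is $t$-non-discriminatory if and only if
\begin{equation}\label{eq:orth}
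\EE[g(p)\,\phi(\theta)]=\EE[g(p)]\,\EE[\phi(\theta)]\quad\text{for all bounded measurable $g$ and all }\phi\in\cH_t\,.
\end{equation}
The products $\chi_I(\theta):=\prod_{i\in I}\theta_i$ with $|I|\le t$ form a basis of $\cH_t$, so its dimension is
\[
D_t:=\sum_{j=0}^t\binom mj\,.
\]

\begin{remark}[Costs]
\citet{SY25} allow a consumer-specific cost $c$ and impose the constraint conditional on $c$. Raising every price below $c$ to $c$ preserves the constraint and does not lower profit. Conditional on $c$, the seller's problem is therefore the one above, with $(v-c)^+$ as the value and $p-c$ as the price.
\end{remark}

\paragraph{Distribution of Characteristics} We classify populations by how many characteristics one must examine jointly to find any dependence.

\begin{definition}
The profile $\theta$, or the market, is \emph{$(s,\eta)$-independent} if $|\EE[\chi_I(\theta)]|\le\eta$ whenever $1\le|I|\le s$.
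\end{definition}

With $\eta=0$, any $s$ characteristics are independent fair coins. In general, each cell in a cross-tabulation of $s$ characteristics has a population share within $\eta$ of $2^{-s}$. With $s=0$ there is no restriction. We consider tolerances up to $\bar\eta:=1/(2D_{2t})$ and study
\[
\Gamma(m,t,s,\eta):=\sup\left\{\frac{W}{\Pi^\star_t}\;:\;\text{the market is $(s,\eta)$-independent}\right\}.
\]
Thus $1/\Gamma$ is the largest share of the gains from trade that the seller is guaranteed in this class of markets.

\section{Profit Guarantees}\label{sec:profit}

\subsection{Unrestricted Populations}

We begin with a benchmark.

\begin{proposition}\label{prop:dim}
Every market satisfies $\Pi_t^\star\ge W/D_t$, and this bound cannot be improved: $\Gamma(m,t,0,0)=D_t$.
\end{proposition}

With $m$ separately audited characteristics, the guarantee is therefore $1/(m+1)$. The next example shows that the dependence between characteristics matters even when they are balanced and uncorrelated.

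\paragraph{An Example with Three Characteristics} Let $t=1$, and suppose first that the characteristics are jointly independent fair coins. The seller can pair each consumer with one of the opposite profile and offer both the more profitable of their two values. Every pair contains one consumer from each side of every characteristic, so this rule is $1$-non-discriminatory. A pair with values $a\le b$ yields $\max\{a,b/2\}\ge(a+b)/3$ per consumer. The seller thus keeps at least $2/3$ of the gains from trade.

Now let $\theta_1,\theta_2$ be independent fair coins and let $\theta_3=\theta_1\theta_2$. Any two characteristics are still independent. But only four profiles occur, and the indicator of each is a linear combination of $1,\theta_1,\theta_2,\theta_3$. By \eqref{eq:orth}, all four must face the same price distribution. If their values are $1$, $4/3$, $2$ and $4$, the seller earns $1$ out of $W=25/12$, which is less than half.

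\subsection{Three Regimes}

The following proposition limits how far such examples can go. Define the \emph{kurtosis of the audit} as
\[
K_t:=\sup\left\{\frac{\EE[\phi^4]}{\EE[\phi^2]^2}\;:\;\phi\in\cH_t,\ \EE[\phi^2]>0\right\}\ge1\,.
\]
It depends only on the distribution of the characteristics, and requires no information about demand.

\begin{proposition}[Kurtosis Bound]\label{prop:kurt}
In every market, even if the characteristics take values in arbitrary finite sets,
\[
\Pi^\star_t\ge\frac{W}{7+\ln K_t}\,.
\]
\end{proposition}

Our main result shows that Propositions~\ref{prop:dim} and~\ref{prop:kurt} together give the right order of magnitude at every order of independence, when the tolerance is positive.

\begin{theorem}[Limits of the Profit Guarantee]\label{thm:main}
Let $m\ge t\ge1$, $s\ge0$ and $0\le\eta\le\bar\eta$, and write $\Gamma=\Gamma(m,t,s,\eta)$.
\begin{compactenum}[(i)]
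\item If $s<2t$ and $\eta>0$, then
\[
D_t-2(2m)^{t-1}+1\le\Gamma\le D_t\,.
\]
If $s<2t$ and $\eta=0$, then $m/(4t)\le\Gamma\le D_t$.
\item If $2t\le s<4t$, then
\[
\ln m-18\ln\ln m-3\le\Gamma\le\bigl(2t-\lfloor s/2\rfloor\bigr)\ln(m+1)+t\ln9+9\,,
\]
where the lower bound holds for all $m$ that are sufficiently large given $t$.
\item If $s\ge4t$, then
\[
t\ln2\le\Gamma\le t\ln9+9\,.
\]
\end{compactenum}
\end{theorem}

For fixed $t$ and $\eta>0$, part (i) gives $\Gamma=m^t/t!+O(m^{t-1})$. In part (ii), the two bounds have the same leading term $\ln m$ when $s\in\{4t-2,4t-1\}$. For separate audits this is the entire middle regime.

Part (iii) extends the conclusion of \citet{SY25} to any number of characteristics. The seller faces $D_t-1$ linear restrictions at every price, and yet her guarantee is within a constant factor of the one with only $t$ characteristics. By part (ii), the hypothesis cannot be weakened from $4t$ to $4t-1$, for any $t$.

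\section{Welfare Implications}\label{sec:welfare}

\subsection{Welfare Losses}

A low profit might simply reflect a transfer to consumers. To examine this, let $TS_t^\star$ be the supremum of $TS(p)$ over the $t$-non-discriminatory rules with $\Pi(p)\ge R^\star$. These include all profit-maximizing rules. They also include every $t$-non-discriminatory rule that prices optimally in each segment of some market segmentation, as in Section~5.2 of \citet{SY25}, since the seller could charge a monopoly price in all segments.

\begin{corollary}\label{cor:welfare}
Proposition~\ref{prop:dim} and Theorem~\ref{thm:main} remain true when $\Pi_t^\star$ is replaced by $TS_t^\star$ throughout.
\end{corollary}

Without the constraint, a fully informed seller trades efficiently. With it, the realized share of the gains from trade can tend to zero as $m$ grows whenever $s<4t$, and no choice of segmentation prevents this.

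\subsection{When Personalization Has No Value}

We now hold aggregate demand fixed and vary only the characteristics and their relation to values.

\begin{theorem}[Fixed Demand]\label{thm:demand}
Fix $t\ge1$ and a value distribution $F$ with positive, finite mean.
\begin{compactenum}[(i)]
\item For every $\delta>0$ and all sufficiently large $m$, there is a $(4t-1,0)$-independent market with $v\sim F$ in which $\Pi_t^\star\le R^\star+\delta$. If the monopoly price $z^\star$ is unique, the market can be chosen so that, in addition, every $t$-non-discriminatory rule with $\Pi(p)\ge R^\star$ satisfies $\PP[|p-z^\star|\ge\delta]\le\delta$.
\item If $F$ is differentiable at some monopoly price, there is a constant $\kappa>0$, depending only on $F$ and $t$, such that $\Pi^\star_t\ge R^\star+\kappa$ for every $m\ge t$ and every $(4t,\bar\eta)$-independent market with $v\sim F$.
\end{compactenum}
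\end{theorem}

With exponential demand, for example, separate audits of three-wise independent characteristics can push the seller's share arbitrarily close to $1/e$.

\citet{SY25} observe, in a parametric example with one characteristic, that their constraint removes only a small part of the surplus triangle of \citet{BBM15}. With many characteristics, the triangle can shrink to a point. Indeed, suppose that the monopoly price is unique. Under any rule covered by part (i), consumer surplus differs from its uniform pricing level by at most $\delta+\EE[v\,\one\{|p-z^\star|\ge\delta\}]$, and profit differs from $R^\star$ by at most $\delta$. Both bounds vanish with $\delta$, uniformly over these rules.

\section{Extensions}\label{sec:ext}

\subsection{Minorities and Correlated Characteristics}

A guarantee that does not depend on $m$ requires neither balanced nor binary characteristics. It also allows strong correlation, provided that the correlation comes from a common cause with few realizations, such as region.

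\begin{proposition}\label{prop:latent}
Let the characteristics take values in finite sets. Suppose that they are independent conditional on a latent variable, each of whose realizations has probability at least $\rho>0$. Suppose also that each category of each characteristic has conditional probability either zero or at least $\lambda\in(0,1/2]$. Then
\[
W/\Pi_t^\star\le 7+t\ln(9/\lambda)+\ln(1/\rho)\,.
\]
Conversely, if $m\ge t$ independent characteristics each have $k\ge2$ equally likely categories, then the supremum of $W/\Pi_t^\star$ over assignments of values is at least $t\ln k$.
\end{proposition}

In the latter populations, the worst-case ratio therefore lies between $t\ln k$ and $t\ln(9k)+7$. These bounds are asymptotically equal as $k\to\infty$, uniformly in $m$ and $t$.

\subsection{Likelihood Ratio Ordered Values}

The regularity conditions of \citet{SY25} do not improve the guarantee in the first and last regimes.

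\begin{proposition}\label{prop:smooth}
The lower bounds on $\Gamma$ in Proposition~\ref{prop:dim} and in parts (i) and (iii) of Theorem~\ref{thm:main} continue to hold if the distributions of $v$ conditional on $\theta$ must have positive densities on $(0,\infty)$ and be totally ordered by likelihood ratio.
\end{proposition}

In particular, the constant $1/2$ in their Proposition~3 is the best possible under their own assumptions.

\section{A Proof Sketch for Theorem~\ref{thm:main} and Theorem~\ref{thm:demand}}\label{sec:sketch}

Proposition~\ref{prop:kurt} and part (ii) of Theorem~\ref{thm:demand} come from the dual of the seller's problem.

\begin{lemma}[Duality]\label{lem:dual}
Let $Z$ be a finite set of prices that contains $0$. There are a random variable $y\ge0$ with $\EE[y]\le\Pi_t^\star$ and mean-zero scores $\phi_z\in\cH_t$ such that, almost surely,
\begin{equation}\label{eq:dual}
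y+\phi_z(\theta)\ge z\,\one\{v\ge z\}\qquad\text{for all }z\in Z\,.
\end{equation}
\end{lemma}

Each $\phi_z$ has mean zero and is at least $-y$, so $\EE|\phi_z|\le2\Pi_t^\star$. If profit is small relative to $W$, then \eqref{eq:dual} forces some of these scores to be very large on a very small set. Bounded kurtosis rules this out. The second moment of a score involves at most $2t$ characteristics at a time, and the fourth moment at most $4t$. This is the source of the two thresholds.

To show that the thresholds are exact, we construct populations in which the audit protects classes of consumers that it does not name.

\begin{definition}
Let $J\in\{1,\dots,N\}$ be a random variable, jointly distributed with the consumer's type, with $\eps_j:=\PP[J=j]>0$. The classification $J$ is \emph{$\gamma$-protected at order $t$} if for each $j$ there is a score $f_j\in\cH_t$ with $\EE|f_j(\theta)-\one\{J=j\}|\le\gamma\eps_j$.
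\end{definition}

\begin{lemma}[Spillover]\label{lem:spill}
If $J$ is $\gamma$-protected at order $t$ and $p$ is $t$-non-discriminatory, then $\bigl|\EE[g(p)\mid J=j]-\EE[g(p)]\bigr|\le\gamma$ for every $j$ and every measurable $g:\RR_+\to[0,1]$.
\end{lemma}

When the class determines the value, the seller can then do little better than a random uniform price. For $s<2t$, there are $(s,0)$-independent distributions with few enough profiles that almost $D_t$ further profiles can be added as exactly protected classes. For $s<4t$, we use the following construction.

\begin{lemma}[Concealing a Classification]\label{lem:hide}
There is a universal constant $C$ with the following property. Let $(\eps_1,\dots,\eps_N)$ be a probability vector with smallest entry $\eps>0$, let $\gamma\in(0,1]$, and let $m\ge CtN^4/(\gamma^2\eps)$. Then there is a joint distribution of $(\theta,J)$ such that $\PP[J=j]=\eps_j$, the profile $\theta$ is $(4t-1,0)$-independent, and $J$ is $\gamma$-protected at order $t$.
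\end{lemma}

For $t=1$, each class receives a block of $n$ characteristics, whose sum reveals membership in that class for almost all consumers. The remaining consumers have mass $2/n$ and block sums of order $n$. They add only a constant to the mean absolute value of each sum, so they barely weaken the protection. Yet they supply most of its variance, and their distribution can be adjusted to cancel every correlation of order at most three.

\section{Conclusion}\label{sec:con}

A constant profit guarantee for non-discriminatory personalized pricing extends to any number of balanced binary characteristics when their order of independence is at least four times the order of the audit. No lower order suffices. Below this threshold, the worst-case ratio of the gains from trade to profit, or to realized welfare, grows logarithmically in the number of characteristics. Below half the threshold, it grows polynomially.

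Three quantities remain undetermined: the exponent in the first regime when $\eta=0$ and $t\ge2$, the leading constant in the second regime when $s<4t-2$, and the coefficient of $t$ in the third. The construction in Lemma~\ref{lem:hide} also uses far more characteristics than current statutes list, and we have not tried to minimize their number.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

Besides linear programming duality, we use two published results.

\smallskip\noindent\textbf{Hypercontractivity.} If the characteristics are independent fair signs, then $\EE[\phi^4]\le9^t\,\EE[\phi^2]^2$ for all $\phi\in\cH_t$ (\citealp{B70}; see \citealp[Section~9.1]{OD14}). If they are independent and take values in finite sets, with every value having probability at least $\lambda$, the same holds with $(9/\lambda)^t$ in place of $9^t$ \citep[Theorem~10.21]{OD14}.

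\smallskip\noindent\textbf{Small sample spaces.} For $m\ge t\ge1$, there is a $(2t-1,0)$-independent distribution on $\{-1,1\}^m$ whose support has at most $2(2m)^{t-1}$ points \citep{ABI86}.

\subsection{Proof of Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $\hat v$ be the largest element of $Z$ that does not exceed $v$, and let $\omega$ range over the finitely many realizations of $(\hat v,\theta)$ that have positive probability. Consider the linear program of maximizing $\sum_{\omega,z}\mu(\omega,z)\,z\,\one\{\hat v\ge z\}$ over $\mu\ge0$, subject to
\[
\sum_{z\in Z}\mu(\omega,z)=\PP[\omega]\qquad\text{and}\qquad\sum_\omega\mu(\omega,z)\,\phi(\theta)=0
\]
for all $\omega$, all $z\in Z$, and all $\phi$ in a basis of the mean-zero scores. It is bounded, and a constant price is feasible. Using $r$, the seller can implement any feasible $\mu$ as the joint distribution of $(\omega,p)$, and the resulting rule satisfies \eqref{eq:orth}. So the value of the program is at most $\Pi_t^\star$.

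By strong duality, there are a function $y(\omega)$ and mean-zero scores $\phi_z$ such that $\EE[y]$ equals this value and $y+\phi_z\ge z\,\one\{\hat v\ge z\}=z\,\one\{v\ge z\}$ for all $z\in Z$. Replace $y$ by $y+\phi_0$ and each $\phi_z$ by $\phi_z-\phi_0$. This changes neither $\EE[y]$ nor the inequalities, and the inequality for $z=0$ now reads $y\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kurt}]
H\"older's inequality gives $\EE[\phi^2]^3\le(\EE|\phi|)^2\,\EE[\phi^4]$. Hence
\begin{equation}\label{eq:l1l2}
\EE[\phi^2]\le K_t\,(\EE|\phi|)^2\qquad\text{for all }\phi\in\cH_t\,.
\end{equation}
Take $Z$, $\hat v$ and $y$ as in Lemma~\ref{lem:dual}, whose proof does not require binary characteristics, and let $Y:=\EE[y]$. For $0<z\le\max Z$, let $z'$ be the smallest element of $Z$ with $z'\ge z$, and let $\phi:=\phi_{z'}$. Since $\{\hat v\ge z\}=\{v\ge z'\}$, we have $y+\phi\ge z\,\one\{\hat v\ge z\}$. Taking expectations,
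\begin{equation}\label{eq:tail1}
\PP[\hat v\ge z]\le Y/z\,.
\end{equation}
As $\phi\ge-y$ and $\EE[\phi]=0$, we have $\EE|\phi|=2\EE[\phi^-]\le2Y$. By \eqref{eq:l1l2}, $\EE[\phi^2]\le4K_tY^2$. If $\hat v\ge z$, then $y\ge z/2$ or $\phi\ge z/2$. Therefore
\begin{equation}\label{eq:tail2}
\PP[\hat v\ge z]\le\PP[2y\ge z]+16K_tY^2/z^2\,.
\end{equation}
Both bounds hold trivially for $z>\max Z$.

If $Y=0$, then $\EE[\hat v]=0$ by \eqref{eq:tail1}. Otherwise, integrate $\PP[\hat v\ge z]$, bounding it by $1$ on $(0,Y]$, by \eqref{eq:tail1} on $(Y,16K_tY]$, and by \eqref{eq:tail2} beyond. This gives
\[
\EE[\hat v]\le Y+Y\ln(16K_t)+2Y+Y\le(7+\ln K_t)\,\Pi_t^\star\,.
\]
As $Z$ increases to a dense subset of $\RR_+$, $\EE[\hat v]$ converges to $W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spill}]
Let $\tilde g:=g(p)-\EE[g(p)]$. Then $|\tilde g|\le1$, and $\EE[\tilde gf_j]=0$ by \eqref{eq:orth}. Thus
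\[
\eps_j\,\bigl|\EE[\tilde g\mid J=j]\bigr|=\bigl|\EE[\tilde g\,(\one\{J=j\}-f_j)]\bigr|\le\gamma\eps_j\,.\qedhere
\]
\end{proof}

The remaining proofs use three auxiliary lemmas, which are proved in Section~\ref{sec:aux}. The first turns a protected classification into a market. For a classification $J$, write
\[
T_j:=\PP[J\ge j]\qquad\text{and}\qquad L:=\sum_{j=1}^N\frac{\eps_j}{T_j}\,.
\]

\begin{alemma}\label{lem:values}
Let $J$ be $\gamma$-protected at order $t$, and let $\beta>0$. Give class $j<N$ the value $1/T_j$, and give class $N$ the value $(1+\beta)/T_N$. Then $W=L+\beta$ and
\[
\Pi_t^\star\le TS_t^\star\le1+\beta+\gamma W+\gamma W^2/\beta\,.
\]
In particular, if $\gamma=0$, then $W/\Pi_t^\star$ and $W/TS^\star_t$ are at least $(L+\beta)/(1+\beta)$, which tends to $L$ as $\beta\to0$.
\end{alemma}

\begin{alemma}\label{lem:split}
Suppose that $x\in\{-1,1\}^k$ is $(s,0)$-independent and that $J$ is $\gamma$-protected at order $1$ when the profile is $x$. For every $m\ge tk$, there is an $((s+1)t-1,0)$-independent profile $\theta\in\{-1,1\}^m$ for which $J$ is $\gamma$-protected at order $t$.
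\end{alemma}

\begin{alemma}\label{lem:moment}
Let $\theta$ be $(s,\bar\eta)$-independent with $s\ge2t$, and let $k:=\min\{\lfloor s/2\rfloor,2t\}$. Then $K_t\le6\cdot9^t\,(m+1)^{2t-k}$.
\end{alemma}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
By Lemma~\ref{lem:split}, it suffices to construct a $(3,0)$-independent vector $x$ of at most $CN^4/(\gamma^2\eps)$ signs for which $J$ is $\gamma$-protected at order $1$.

\medskip\noindent\textbf{Step 1: Notation.} Let $U$ be the uniform distribution on $\{0,\pm\frac12,\pm1\}^N$. Under $U$ the coordinates are independent and symmetric, with variance $1/2$. Let $e_0=1,e_1,e_2,e_3$ be orthonormal polynomials of degrees $0,1,2,3$ for one coordinate. For a multi-index $a$ with $\sum_ja_j\le3$, set $e_a(u):=\prod_je_{a_j}(u_j)$. These $\binom{N+3}3\le4N^3$ polynomials are orthonormal under $U$ and span the polynomials of degree at most three. Each has at most three non-constant factors. Hence a universal constant $M\ge1$ bounds the sum of the absolute values of its coefficients, and therefore also bounds $|e_a|$ on $[-1,1]^N$.

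Let $B:=8/\gamma$, let $n$ be the smallest multiple of $4$ with
\begin{equation}\label{eq:n}
n\ge4M^2N^3B^2/\eps\,,
\end{equation}
and let $w:=2/n$. The vector $x$ consists of $N$ blocks of $n$ signs, and $Nn\le CN^4/(\gamma^2\eps)$ for a universal $C$. Write $S_j$ for the sum of block $j$, and $u_j:=S_j/n$. We specify the joint distribution of $J$ and the block sums. Conditional on these, $x$ is uniform over all sign vectors with the given sums.

\medskip\noindent\textbf{Step 2: The population.} Draw $J$ with the prescribed probabilities. Independently, call the consumer \emph{ordinary} with probability $1-w$ and \emph{exceptional} otherwise.

For an ordinary consumer, obtain $S_j$ by rounding
\[
B\left(\frac{\one\{J=j\}}{\eps_j}-1\right)
\]
to an adjacent even integer, at random and without bias. This is a feasible block sum, because $n$ is even and $|S_j|\le B/\eps+2\le n$. Writing $\EE_o$ for the expectation over ordinary consumers, we have
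\[
\EE_o[S_j]=0\qquad\text{and}\qquad\EE_o[S_j^2]\le B^2/\eps_j+1\le2B^2/\eps\,.
\]
Let $b_a:=\EE_o[e_a(u)]-e_a(0)$. Constant and linear terms contribute nothing to $b_a$. On $[-1,1]^N$, a monomial of degree two or three is bounded in absolute value by $(u_i^2+u_j^2)/2$ for some $i,j$. Hence $|b_a|\le2MB^2/(\eps n^2)$. Define
\[
h:=\frac{1-w}{w}\sum_ab_ae_a\,.
\]
By \eqref{eq:n}, on the support of $U$,
\[
|h|\le\frac n2\cdot4N^3\cdot\frac{2MB^2}{\eps n^2}\cdot M\le1\,.
\]
Moreover $\EE_U[h]=0$, since $b_0=0$. So $1-h$ is a probability density with respect to $U$. For an exceptional consumer, draw $u$ from this density, independently of $J$. The resulting sums $0,\pm n/2,\pm n$ are feasible because $4$ divides $n$.

\medskip\noindent\textbf{Step 3: Independence.} By orthonormality, for every $a$,
\begin{align*}
\EE[e_a(u)]&=(1-w)\bigl(e_a(0)+b_a\bigr)+w\,\EE_U[e_a]-(1-w)b_a\\
&=(1-w)\,e_a(0)+w\,\EE_U[e_a]\,.
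\end{align*}
Thus $u$ has the same moments up to order three as the mixture that puts weight $1-w$ on the origin and weight $w$ on $U$. All first and third moments vanish, and $\EE[u_iu_j]=\one\{i=j\}/n$. These are also the moments of the block averages of independent fair signs.

Conditional on the block sums, the blocks are independent. The product of one, two or three distinct signs from block $j$ has conditional mean
\[
\frac{S_j}{n}\,,\qquad\frac{S_j^2-n}{n(n-1)}\,,\qquad\text{or}\qquad\frac{S_j^3-(3n-2)S_j}{n(n-1)(n-2)}\,,
\]
respectively. So for $1\le|I|\le3$, $\EE[\chi_I(x)\mid u]$ is a polynomial in $u$ of degree at most three, and it is the same polynomial as for independent fair signs. It follows that $\EE[\chi_I(x)]=0$.

\medskip\noindent\textbf{Step 4: Protection.} Let $f_j:=\eps_j(1+S_j/B)$, which is affine in $x$. For ordinary consumers, $|f_j-\one\{J=j\}|\le2\eps_j/B$. For exceptional consumers, $|f_j|\le\eps_j(1+n/B)$, and $J=j$ with probability $\eps_j$. Since $n\ge B$,
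\[
\EE|f_j-\one\{J=j\}|\le\frac{2\eps_j}B+w\,\eps_j\left(2+\frac nB\right)=\eps_j\left(\frac4B+\frac4n\right)\le\gamma\eps_j\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
\textbf{The guarantee.} Let $P$ be the distribution of $\theta$. Consider the distributions on the support of $P$ that give every score in $\cH_t$ the same mean as $P$ does. They form a polytope defined by non-negativity and $D_t$ linear equations, so each vertex has at most $D_t$ atoms. Write $P=\sum_k\alpha_kQ_k$ as a convex combination of vertices.

Assign a consumer with profile $\theta$ to segment $k$ with probability $\alpha_kQ_k(\theta)/P(\theta)$, regardless of her value. In segment $k$, choose a profile $\theta^k$ that maximizes $Q_k(\theta)\,\EE[v\mid\theta]$. Charge consumers with this profile their values. Charge all others in the segment an independent draw from the distribution of $v$ conditional on $\theta^k$. Within each segment, the price is independent of $\theta$ and every score has its population mean, so \eqref{eq:orth} holds. The profit is at least
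\[
\sum_k\alpha_k\max_\theta Q_k(\theta)\,\EE[v\mid\theta]\ge\frac1{D_t}\sum_k\alpha_k\sum_\theta Q_k(\theta)\,\EE[v\mid\theta]=\frac W{D_t}\,.
\]

\noindent\textbf{Tightness.} We give a construction that will also be used for Theorem~\ref{thm:main}. Let $Q$ be any distribution on $\{-1,1\}^m$, with support $\Theta_0$. Since the $\chi_I$ are linearly independent, the vectors $X(\theta):=(\chi_I(\theta))_{|I|\le t}$ span $\RR^{D_t}$. Choose profiles $\theta^2,\dots,\theta^N$ whose vectors form a basis of $\RR^{D_t}$ modulo the span of $X(\Theta_0)$. Then
\begin{equation}\label{eq:count}
N\ge D_t-|\Theta_0|+1\,.
\end{equation}
For each $j\ge2$, there is a score $f_j\in\cH_t$ that equals $1$ at $\theta^j$ and vanishes on $\Theta_0$ and at the other chosen profiles. Let $f_1:=1-\sum_{j\ge2}f_j$.

Fix $\delta\in(0,1)$ and let $T_j=\delta^{j-1}$ for $j\le N$. Draw $\theta$ from $Q$ in class $1$, and set $\theta=\theta^j$ in class $j\ge2$. Then $f_j(\theta)=\one\{J=j\}$ almost surely, so $J$ is $0$-protected. Also $L=(N-1)(1-\delta)+1$, which tends to $N$ as $\delta\to0$. If $Q$ is a point mass, then $N=D_t$, and Lemma~\ref{lem:values} gives $\Gamma(m,t,0,0)\ge D_t$.
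\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound in (i) is Proposition~\ref{prop:dim}. The upper bounds in (ii) and (iii) follow from Proposition~\ref{prop:kurt} and Lemma~\ref{lem:moment}, since $7+\ln6<9$. We turn to the lower bounds.

\medskip\noindent\textbf{Case 1: $s<2t$ and $\eta>0$.} In the construction that proves Proposition~\ref{prop:dim}, let $Q$ be $(2t-1,0)$-independent with $|\Theta_0|\le2(2m)^{t-1}$. Classes $2,\dots,N$ have total mass at most $\delta$, so the market is $(2t-1,\eta)$-independent whenever $\delta\le\eta$. Let $\delta\to0$, and apply \eqref{eq:count} and Lemma~\ref{lem:values}.

\medskip\noindent\textbf{Case 2: $s<2t$ and $\eta=0$.} Let $k:=\lfloor m/(2t)\rfloor$. If $k=0$, the claimed bound is below $1$ and holds trivially. Otherwise, let $J$ have $k+1$ classes with $T_j=2^{1-j}$, and let $\xi$ be an independent fair sign. For $j=1,\dots,k$, define the signs
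\[
a_j:=\xi\,\one\{J<j\}-\xi\,\one\{J\ge j\}\,,\qquad b_j:=\xi\,\one\{J<j\}+\one\{J=j\}-\one\{J>j\}\,.
\]
All $2k$ signs have mean zero, because $\PP[J=j]=\PP[J>j]$. Since $(a_j-a_1)/2=\xi\,\one\{J<j\}$,
\[
\one\{J\ge j+1\}=\frac12\left(\one\{J\ge j\}-b_j+\frac{a_j-a_1}2\right).
\]
By induction, each class indicator is an affine function of the signs, so $J$ is $0$-protected at order $1$. Lemma~\ref{lem:split} yields a $(2t-1,0)$-independent profile for which $J$ is $0$-protected at order $t$. By Lemma~\ref{lem:values}, $\Gamma\ge L=k/2+1\ge m/(4t)$.

\medskip\noindent\textbf{Case 3: $2t\le s<4t$.} Let $m$ be large and $\ell:=\ln m$. Set
\[
\beta:=\ell^{-1},\qquad\gamma:=\ell^{-4},\qquad N:=1+\lfloor\ell(\ell-18\ln\ell)\rfloor\le\ell^2,\qquad T_j:=(1-\ell^{-1})^{j-1}.
\]
The smallest class has mass $\eps\ge T_N/\ell$. Using $-\ln(1-\ell^{-1})\le\ell^{-1}+\ell^{-2}$, we get
\[
1/T_N\le\exp\bigl((\ell-18\ln\ell)(1+\ell^{-1})\bigr)\le3m\,\ell^{-18}\,.
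\]
Therefore
\[
\frac{CtN^4}{\gamma^2\eps}\le Ct\cdot\ell^8\cdot\ell^8\cdot\ell\cdot3m\,\ell^{-18}=\frac{3Ct}{\ell}\,m\le m
\]
for large $m$. By Lemma~\ref{lem:hide}, there is a $(4t-1,0)$-independent profile for which $J$ is $\gamma$-protected. Assign values as in Lemma~\ref{lem:values}. Since $L=(N-1)/\ell+1$, we have $\ell-18\ln\ell\le W\le\ell$, and so
\[
\Pi_t^\star\le TS_t^\star\le1+\ell^{-1}+\ell^{-3}+\ell^{-1}\le1+3/\ell\,.
\]
Hence $\Gamma\ge(\ell-18\ln\ell)(1-3/\ell)\ge\ell-18\ln\ell-3$.

\medskip\noindent\textbf{Case 4: $s\ge4t$.} Let all characteristics be independent fair signs, and let $J$ enumerate the $2^t$ realizations of $(\theta_1,\dots,\theta_t)$. Then $J$ is $0$-protected, and Lemma~\ref{lem:values} gives $\Gamma\ge L=\sum_{j=1}^{2^t}1/j\ge t\ln2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:welfare}]
We have $TS(p)\ge\Pi(p)$ for every rule, and $\Pi_t^\star$ is the supremum of profit over the $t$-non-discriminatory rules with $\Pi(p)\ge R^\star$. So $\Pi_t^\star\le TS_t^\star\le W$, and the upper bounds on the ratio carry over. Every lower bound greater than $1$ was obtained from Lemma~\ref{lem:values}, which bounds $TS_t^\star$ as well.
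\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:demand}]
For (i), apply Lemma~\ref{lem:hide} with $N$ equally likely classes and $\gamma=1/N$. This is possible for all $m\ge CtN^7$. Let $F^{-1}$ be the quantile function, let $\xi$ be an independent uniform variable on $(0,1)$, and set $v:=F^{-1}((J-\xi)/N)$. Then $v\sim F$.

For $j<N$, let $\bar v_j:=F^{-1}(j/N)$. Values are at most $\bar v_j$ in class $j$ and at least $\bar v_j$ in class $j+1$. The latter fact implies
\[
\frac1N\sum_{j<N}z\,\one\{z\le\bar v_j\}\le R(z)\quad\text{for all }z\ge0\,,\qquad\text{and}\qquad\frac1N\sum_{j<N}\bar v_j\le W\,.
\]
Let $p$ be $t$-non-discriminatory. Apply Lemma~\ref{lem:spill} to $g(z)=(z/\bar v_j)\one\{z\le\bar v_j\}$ for each $j<N$ with $\bar v_j>0$. This gives
\[
\Pi(p)\le\EE[v\,\one\{J=N\}]+\frac1N\sum_{j<N}\EE[p\,\one\{p\le\bar v_j\}\mid J=j]\le\EE[R(p)]+\tau_N\,,
\]
where $\tau_N:=\int_{1-1/N}^1F^{-1}(u)\,du+W/N$. Since $F$ has a finite mean, $\tau_N\to0$. Hence $\Pi_t^\star\le R^\star+\tau_N\le R^\star+\delta$ for large $N$.

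If $z^\star$ is the unique monopoly price, then $\Delta:=R^\star-\sup_{|z-z^\star|\ge\delta}R(z)$ is positive, because $R$ is upper semicontinuous and vanishes at infinity. If $\Pi(p)\ge R^\star$, then $\EE[R^\star-R(p)]\le\tau_N$. So $\PP[|p-z^\star|\ge\delta]\le\tau_N/\Delta$, which is at most $\delta$ for large $N$.

\medskip
For (ii), let $F$ be differentiable at the monopoly price $z^\star>0$. Then $R'(z^\star)=0$, and so $F'(z^\star)=\PP[v\ge z^\star]/z^\star>0$. For $0<z<z^\star$, write
\[
A:=\{z\le v<z^\star\}\,,\qquad q:=\PP[A]\,,\qquad d:=R^\star-R(z)\,.
\]
As $z\uparrow z^\star$, we have $q/(z^\star-z)\to F'(z^\star)$ and $d/(z^\star-z)\to0$. Let $K:=6\cdot9^t$. We can therefore fix $z$, depending only on $F$ and $t$, such that $0<q\le1/(64K)$ and $d\le zq$.

Now take any $(4t,\bar\eta)$-independent market with $v\sim F$. By Lemma~\ref{lem:moment}, $K_t\le K$. Apply Lemma~\ref{lem:dual} with $Z=\{0,z,z^\star\}$, and let $G:=\EE[y]-R^\star$. Let $a,b\ge0$ be the slacks in \eqref{eq:dual} at $z$ and $z^\star$, respectively. Then $\EE[a]=G+d$ and $\EE[b]=G$. The mean-zero score $\psi:=\phi_z-\phi_{z^\star}$ satisfies
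\[
\psi=z\,\one_A-(z^\star-z)\,\one\{v\ge z^\star\}+a-b\,.
\]
Thus $\EE[\psi\,\one_A]\ge zq-G$ and $\EE|\psi|=2\EE[\psi^+]\le2(zq+G+d)$. By the Cauchy--Schwarz inequality and \eqref{eq:l1l2},
\[
zq-G\le\sqrt{qK}\;\EE|\psi|\le\frac{zq+G+d}4\,.
\]
So $5G\ge3zq-d\ge2zq$. Since $\Pi_t^\star\ge R^\star+G$, the claim holds with $\kappa:=2zq/5$.
\end{proof}

\subsection{Proofs of Auxiliary Lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:values}]
Let $v_1<\dots<v_N$ be the assigned values. Then $W=\sum_j\eps_jv_j=L+\beta$. If $N=1$, then $W=1+\beta$ and there is nothing more to prove. Otherwise, $R(z)\le1$ for $z\le v_{N-1}$, and $R^\star=R(v_N)=1+\beta$.

Let $p$ be $t$-non-discriminatory with $\Pi(p)\ge R^\star$, and let $q:=\PP[p\le v_{N-1}]$. Applying Lemma~\ref{lem:spill} to $g(z)=(z/v_j)\one\{z\le v_j\}$ in each class $j$ gives
\[
1+\beta\le\Pi(p)\le\EE[R(p)]+\gamma W\le1+\beta-\beta q+\gamma W\,.
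\]
Hence $q\le\gamma W/\beta$. By Lemma~\ref{lem:spill} again, a consumer in class $j<N$ buys with probability at most $q+\gamma$. Therefore
\[
\Pi(p)\le TS(p)\le\eps_Nv_N+(q+\gamma)W\le1+\beta+\gamma W+\gamma W^2/\beta\,.
\]
Taking the supremum over such rules completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Conditional on $(x,J)$, and independently for each $i\le k$, draw a group of $t$ signs uniformly subject to their product being $x_i$. Let $\theta$ consist of these $tk$ signs and $m-tk$ further independent fair signs. Every affine function of $x$ is a score in $\cH_t$, so $J$ is $\gamma$-protected at order $t$.

Conditional on $x$, any proper subset of a group consists of independent fair signs. So $\EE[\chi_I(\theta)\mid x]=0$ unless $I$ is a union of whole groups. If $I$ is such a union and $1\le|I|<(s+1)t$, then $\chi_I(\theta)$ is a product of between $1$ and $s$ distinct coordinates of $x$, and has mean zero.
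\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
For $\psi=\sum_Ic_I\chi_I$, let $\|\psi\|^2:=\sum_Ic_I^2$. This is the second moment of $\psi$ under independent fair signs. Suppose that $\psi$ has degree at most $k$. For $I\ne I'$, the product $\chi_I\chi_{I'}=\chi_{I\triangle I'}$ involves between $1$ and $2k\le s$ characteristics. Since $D_k\le D_{2t}$,
\begin{equation}\label{eq:norms}
\bigl|\EE[\psi^2]-\|\psi\|^2\bigr|\le\bar\eta\Bigl(\sum_I|c_I|\Bigr)^2\le\bar\eta\,D_k\|\psi\|^2\le\tfrac12\|\psi\|^2\,.
\end{equation}
Let $\phi\in\cH_t$. As $t\le k$, \eqref{eq:norms} gives $\|\phi\|^2\le2\EE[\phi^2]$.

The function $\phi^2$ has degree at most $2t$. Split each index set in its expansion, in one fixed way, into a part $A$ of size at most $2t-k$ and a disjoint part of size at most $k$. Collecting terms,
\[
\phi^2=\sum_{|A|\le2t-k}\chi_A\psi_A\,,\qquad\text{with}\qquad\sum_A\|\psi_A\|^2=\|\phi^2\|^2\,,
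\]
where each $\psi_A$ has degree at most $k$. Hypercontractivity gives $\|\phi^2\|^2\le9^t\|\phi\|^4$. By the Cauchy--Schwarz inequality and \eqref{eq:norms},
\[
\EE[\phi^4]\le D_{2t-k}\sum_A\EE[\psi_A^2]\le\tfrac32\,D_{2t-k}\,9^t\|\phi\|^4\le6\cdot9^tD_{2t-k}\,\EE[\phi^2]^2\,.
\]
Finally, $D_j\le(m+1)^j$ for all $j\ge0$.
\end{proof}

\subsection{Proofs for the Extensions}

\begin{proof}[Proof of Proposition~\ref{prop:latent}]
Let $\rho_i\ge\rho$ be the probability of the $i$-th realization of the latent variable, and let $\EE_i$ denote the conditional expectation. For $\phi\in\cH_t$, hypercontractivity gives
\[
\EE[\phi^4]\le\Bigl(\frac9\lambda\Bigr)^t\sum_i\rho_i\,\EE_i[\phi^2]^2\le\Bigl(\frac9\lambda\Bigr)^t\frac1\rho\Bigl(\sum_i\rho_i\,\EE_i[\phi^2]\Bigr)^2.
\]
So $K_t\le(9/\lambda)^t/\rho$, and Proposition~\ref{prop:kurt} yields the upper bound.

For the converse, let $J$ enumerate the $k^t$ realizations of the first $t$ characteristics. It is $0$-protected, and $L=\sum_{j=1}^{k^t}1/j\ge t\ln k$. Lemmas~\ref{lem:spill} and~\ref{lem:values} do not require binary characteristics, so the claim follows.
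\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
The markets that establish these bounds have $\gamma=0$, so $v$ is almost surely a positive function of $\theta$. Replace it by $v':=v\exp(\sigma\zeta)$, where $\sigma>0$ and $\zeta$ is an independent standard normal variable. The distribution of $\theta$ is unchanged. The conditional value distributions are log-normal with a common $\sigma$, so they have positive densities on $(0,\infty)$ and are totally ordered by likelihood ratio.

Fix $\delta>0$ and a $t$-non-discriminatory rule $p'$ for the new market. In the original market, the seller can use $r$ to simulate $\zeta$ and $p'$, and then charge $p:=p'/(1+\delta)$. This rule is $t$-non-discriminatory, and $p\le v$ whenever $p'\le v'\le(1+\delta)v$. So the profit of $p'$ is at most
\[
(1+\delta)\,\Pi_t^\star+\EE\bigl[v'\,\one\{\exp(\sigma\zeta)>1+\delta\}\bigr]\,,
\]
where $\Pi_t^\star$ refers to the original market. As $\sigma\to0$, the last term vanishes and $\EE[v']\to W$. Letting $\delta\to0$ completes the proof.
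\end{proof}

\end{document}
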